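\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers]{natbib}
\usepackage[most]{tcolorbox}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\nrm}[1]{\|#1\|_{L^2}}
\newcommand{\hP}{\widehat P}
\newcommand{\hy}{\widehat y}
\newcommand{\ty}{\widetilde y}
\newcommand{\bb}{\bar\beta_{p,\rho}}
\newcommand{\cA}{\mathcal A}
\newtcolorbox{keybox}{colback=yellow!4,colframe=black!20,boxrule=0.2pt,left=8pt,right=8pt,top=2pt,bottom=2pt}

\title{Accumulated Forcing Error: A Short Proof of the Wasserstein Bound for AREX Sampling in Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the distributional error bound of Lin, Lim and Erichson for the AREX--AB$p$ sampler. The sampler and the learned flow solve the same linear equation with different forcing terms, and we estimate the time integral of the difference between these terms. This quantity bounds the terminal error and every stage error, and it increases with time, so it obeys a one-step recursion for any number of stored residuals. The recursion yields the full theorem under the original hypotheses, with constants at least as good. It needs no recursion for the state error, no running maximum and no appeal to a discrete Gronwall lemma. A weighted version of the argument covers nonuniform grids and matrix-valued quadrature weights, and replaces the global propagator gain in the exponent by a factor that tends to one with the step size.
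\end{abstract}

\section{Introduction}
\label{sec:intro}

A flow matching model \citep{lipman} produces samples by solving an ODE whose velocity is a neural network. Network evaluations are expensive, so the ODE is solved on a coarse grid, and one wants to know how far this moves the law of the output. Exponential integrators \citep{ho10,dpm,deis} reduce the error by treating a linear part of the velocity exactly. The AREX sampler of Lin, Lim and Erichson \citep{arex} takes this part from the Gaussian with the mean and covariance of the target. It treats the remaining residual by a $p$-point Adams--Bashforth (AB) rule, evaluated at stages that may lie inside the steps.

The main theorem of \citep{arex}, stated informally as Theorem~1 there and precisely as Theorem~2, bounds the $W_2$ distance between the output of the sampler and that of the learned ODE. Its proof follows the error in the state. That error need not be monotone, and each step reuses residuals computed from earlier states. The proof therefore estimates the stages, derives and unrolls a recursion for the grid errors, passes to their running maximum, and applies a discrete Gronwall inequality to a sum over the whole history. This raises a question:
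\begin{keybox}
\centering
Is there one quantity that controls both the terminal error and all stored residuals, and that satisfies a one-step recursion?
\end{keybox}
The accumulated error in the forcing term is such a quantity. The sampler makes no error in the linear part, so any error in the state is the image of earlier errors in the forcing. Their integral increases with time, so its present value also covers every earlier stage. Taking the nonlinear term as the unknown is an old idea for integral equations \citep{ks}; see App.~\ref{app:related} for this and other sources.

Our contributions are the following.
\begin{itemize}[leftmargin=12pt,nosep]
\item \textbf{Proof.} We derive the theorem of \citep{arex} from one identity (Proposition~\ref{prop:identity}) and one scalar recursion (Theorem~\ref{thm:main}). No result of \citep{arex} is assumed. The only result we quote is the remainder formula for scalar polynomial interpolation.
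\item \textbf{Extension.} Inserting a weight in the same argument gives a smaller exponent and allows general grids and matrix weights (Proposition~\ref{prop:weighted}). The proof of Theorem~\ref{thm:main} does not use this extension.
\end{itemize}

\section{AREX as a Forced Linear Equation}
\label{sec:setting}

We recall the sampler in the notation of \citep{arex}. Throughout, $\|\cdot\|$ is the operator norm and $\nrm{Z}:=(\mathbb E|Z|^2)^{1/2}$, where the expectation is over the initial noise.

\subsection{The learned flow is forced by its residual}

Let $m_1$ and $S\succeq0$ be the mean and covariance of the target, let $0<T\le1$, and put
\[
\Sigma_t:=(1-t)^2I+t^2S,\qquad K_t:=\bigl(tS-(1-t)I\bigr)\Sigma_t^{-1}.
\]
In the centered variable $y(t):=x(t)-tm_1$, the learned ODE reads
\[
\dot y(t)=K_ty(t)+G(t),\qquad G(t):=R_\theta(t,y(t)),\qquad y(0)\sim\mathcal N(0,I_d),
\]
where $R_\theta$ is the residual of the network. The matrices $\Sigma_t$ commute and $K_t=\frac12\dot\Sigma_t\Sigma_t^{-1}$, so $\frac{d}{dt}(\Sigma_t^{-1/2}y)=\Sigma_t^{-1/2}G$. With $F(t,s):=\Sigma_t^{1/2}\Sigma_s^{-1/2}$, we therefore have
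\begin{equation}
y(t)=F(t,0)y(0)+\int_0^tF(t,s)G(s)\,ds,\qquad F(t,s)F(s,r)=F(t,r).
\label{eq:voc}
\end{equation}
The endpoint $T=1$ is allowed for singular $S$ as well; see App.~\ref{app:proofs}.

\subsection{The sampler is forced by a reconstruction}

Fix $\rho\in[0,1)$, and let $h=T/N$, $t_n=nh$ and $u_n=t_n+\rho h$. Starting from $\hy_0=y(0)$, step $n$ computes
\begin{gather}
\ty_n:=F(u_n,t_n)\hy_n,\qquad
\hP(t):=\sum_{k\in J_n}L_{n,k}(t)\,R_\theta(u_k,\ty_k)\quad(t_n\le t<t_{n+1}),
\label{eq:stage}\\
\hy_{n+1}:=F(t_{n+1},t_n)\hy_n+\int_{t_n}^{t_{n+1}}F(t_{n+1},s)\hP(s)\,ds.
\label{eq:update}
\end{gather}
Here $J_n\subseteq\{0,\dots,n\}$ and the $L_{n,k}$ are deterministic scalar weights. On a \emph{full} AB$p$ step, $J_n=\{n-p+1,\dots,n\}$ and the $L_{n,k}$ are the Lagrange basis polynomials for the nodes $u_k$, $k\in J_n$. The other steps are \emph{startup} steps. We write $\widehat q_T^{\,p,\rho}$ and $q_T^\theta$ for the laws of $Tm_1+\hy_N$ and $Tm_1+y(T)$.

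Applying the same weights to the exact residual defines the oracle reconstruction and its error:
\[
P_n^\star(t):=\sum_{k\in J_n}L_{n,k}(t)G(u_k),\qquad
a_n:=\int_{t_n}^{t_{n+1}}\nrm{G(t)-P_n^\star(t)}\,dt,\qquad
\cA_\rho:=\sum_{n<N}a_n.
\]
Let $\cA_{\mathrm{start}}$ be the sum of $a_n$ over the startup steps. Finally, set
\[
\kappa_T:=\sup_{0\le s\le t\le T}\|F(t,s)\|,\qquad
\kappa_\rho:=\max_{n<N}\|F(u_n,t_n)\|,\qquad
M_0:=\sup_{0\le t\le T}\nrm{G(t)}.
\]

\section{Theoretical Results}
\label{sec:theory}

We arrange the results under three principles. The first two give the theorem and the third refines it. All proofs are in App.~\ref{app:proofs}.

\subsection{Principle I: Express every state error through the forcing}

\begin{proposition}[Error identity]
\label{prop:identity}
For $0\le n\le N$ and $t_n\le u\le T$,
\begin{equation}
y(u)-F(u,t_n)\hy_n=\int_0^{t_n}F(u,s)\bigl(G(s)-\hP(s)\bigr)\,ds+\int_{t_n}^{u}F(u,s)G(s)\,ds.
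\label{eq:identity}
\end{equation}
\end{proposition}

At $u=u_n$, the left side is the stage error. The last integral is then the forcing that the affine stage omits. At $n=N$ and $u=T$, the left side is the terminal error and the last integral vanishes.

\subsection{Principle II: Close the estimate on the accumulated forcing error}

The identity suggests working with the nondecreasing sequence
\begin{keybox}
\begin{equation}
D_n:=\int_0^{t_n}\nrm{G(s)-\hP(s)}\,ds.
\label{eq:D}
\end{equation}
\end{keybox}
\noindent It bounds the errors of all stages up to step $n$, and these in turn bound its next increment. Solving the resulting recursion gives the theorem.

\begin{theorem}[Distributional error bound for AREX--AB$p$]
\label{thm:main}
Suppose that $\kappa_T$ and $M_0$ are finite, that $R_\theta(t,\cdot)$ is $L_R$-Lipschitz for every $t$, and that
\begin{equation}
\int_{t_n}^{t_{n+1}}\sum_{k\in J_n}|L_{n,k}(t)|\,dt\le\bb\,h\qquad(0\le n<N).
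\label{eq:beta}
\end{equation}
Let $\gamma:=\kappa_T\min\{1,\kappa_\rho\}$.

\smallskip\noindent{\rm(i)} The terminal laws satisfy
\begin{equation}
W_2\bigl(\widehat q_T^{\,p,\rho},q_T^\theta\bigr)\le\kappa_T\,e^{\gamma\bb L_RT}\Bigl[\cA_\rho+\rho h\,\kappa_T\bb L_RTM_0\Bigr].
\label{eq:main}
\end{equation}

\noindent{\rm(ii)} Suppose also that $G\in C^p([0,T];L^2)$, and let $M_p:=\sup_t\nrm{G^{(p)}(t)}$. On each full step, for $0\le\xi\le1$,
\begin{equation}
\nrm{G(t_n+\xi h)-P_n^\star(t_n+\xi h)}\le\frac{M_ph^p}{p!}\prod_{j=0}^{p-1}|\xi-\rho+j|.
\label{eq:interp}
\end{equation}
With $c_{p,\rho}:=\frac1{p!}\int_0^1\prod_{j=0}^{p-1}|\xi-\rho+j|\,d\xi$, it follows that $\cA_\rho\le\cA_{\mathrm{start}}+c_{p,\rho}TM_ph^p$ and
\begin{equation}
W_2\bigl(\widehat q_T^{\,p,\rho},q_T^\theta\bigr)\le\kappa_T\,e^{\gamma\bb L_RT}\Bigl[\cA_{\mathrm{start}}+c_{p,\rho}TM_ph^p+\rho h\,\kappa_T\bb L_RTM_0\Bigr].
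\label{eq:smooth}
\end{equation}
\end{theorem}

Theorem~2 of \citep{arex} is this statement with $\kappa_T\kappa_\rho$ in place of $\gamma$. Since $\gamma\le\kappa_T\kappa_\rho$, it follows with all its constants. In particular, if $\bb$ is independent of $h$, the error is $\mathcal O(\cA_{\mathrm{start}}+c_{p,\rho}TM_ph^p+\rho hM_0)$. The sampler then has order $p$ when $\rho=0$ and $\cA_{\mathrm{start}}=\mathcal O(h^p)$.

\subsection{Principle III: Weight the forcing error by the growth of the propagator}

Theorem~\ref{thm:main} uses nothing about $F$ beyond \eqref{eq:voc}. Its explicit form gives more. Let $\lambda$ be the largest eigenvalue of $S$, and define
\[
\sigma(t):=\sqrt{(1-t)^2+t^2\lambda},\qquad t_*:=\frac1{1+\lambda},\qquad
w(t):=\frac{\sigma(\max\{t,t_*\})}{\sigma(t_*)},
\]
with $w\equiv1$ if $\lambda=0$.

\begin{proposition}[General grids and matrix weights]
\label{prop:weighted}
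Run \eqref{eq:stage}--\eqref{eq:update} on any grid $0=t_0<\dots<t_N=T$, with any stages $u_n\in[t_n,t_{n+1})$ and deterministic integrable $d\times d$ matrix weights $L_{n,k}$. Let $\widehat q_T$ be the output law, define $a_n$ as before, and let $\cA:=\sum_na_n$. Suppose that $M_0<\infty$ and that $R_\theta(t,\cdot)$ is $L_R$-Lipschitz for every $t$. Set
\[
B:=\sum_{n<N}\int_{t_n}^{t_{n+1}}\sum_{k\in J_n}\|L_{n,k}(t)\|\,dt,\qquad
\eta:=M_0\max_{n<N}(u_n-t_n),\qquad
\mu:=\max_{n<N}\frac{w(u_n)}{w(t_n)}.
\]
Then $1\le\mu\le\kappa_T$ and
\[
W_2\bigl(\widehat q_T,q_T^\theta\bigr)\le\kappa_T\Bigl[e^{\mu L_RB}\cA+\bigl(e^{\mu L_RB}-1\bigr)\eta\Bigr].
\]
\end{proposition}

The function $w$ is continuous, so $\mu\to1$ as the mesh is refined. In the setting of Theorem~\ref{thm:main} with $\rho=0$, we have $\mu=1$ and $\eta=0$, and the prefactor improves from $\kappa_Te^{\kappa_T\bb L_RT}$ to $\kappa_Te^{\bb L_RT}$. For the models tested in \citep{arex}, the reported gain $\kappa_T$ at $T=1$ lies between $8.8$ and $16.3$.

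\section{Conclusion}

The error bound for AREX--AB$p$ follows from a one-step recursion once the unknown is the accumulated forcing error. Stored residuals, startup steps and interior stages are all handled by the same estimate. As in \citep{arex}, the bounds compare the sampler with the learned ODE and do not address the training error of the network.

\appendix
\section*{Appendix}

\section{Related Work}
\label{app:related}

\paragraph{The original bound}
The sampler, the theorem and the comparison with an oracle reconstruction are due to Lin, Lim and Erichson \citep{arex}. Theirs is the only earlier proof of the theorem that we know. We keep their coupling through the initial noise, and our proof of part~(ii) is their reduction to scalar interpolation, written with a single test vector. The turning point $t_*$ appears in their Lemma~1. The simplification lies in part~(i), which takes up four of the five steps of their proof.

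\paragraph{Convergence of Adams-type methods}
Exponential multistep methods for semilinear equations are analyzed by Calvo and Palencia \citep{cp} and by Hochbruck and Ostermann \citep{ho11}. Coudi\`ere, Douanla-Lontsi and Pierre \citep{cdp} allow a varying linear part and prove stability for the vector of recent states in the maximum norm. Among generative samplers, the analysis of CAB \citep{cab} uses a running maximum and a discrete Gronwall bound. These analyses estimate the state error and concern rules that evaluate the nonlinearity at grid points. Here the state error is read off only at the end, and interior stages are included.

\paragraph{The nonlinear term as the unknown}
Kumar and Sloan \citep{ks} solve Hammerstein equations by approximating $g(t,y(t))$ first and recovering $y$ from a linear formula; see also Brunner \citep{brunner}. We use this viewpoint to analyze a given method. Closing an inequality on an integral is also the mechanism of the classical proof of Gronwall's lemma \citep{bellman}, and our recursion applies that mechanism directly to the forcing. The weight in Proposition~\ref{prop:weighted} is in the spirit of Bielecki's norms \citep{bielecki}.

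\section{Proofs and Details of the Main Theoretical Results}
\label{app:proofs}

\paragraph{Conventions}
We bound $L^2$ norms of time integrals by Minkowski's inequality. If $T=1$ and $S$ is singular, the formula for $F(1,s)$ still makes sense for $s<1$, and we put $F(1,1):=I$ and $y(1):=\lim_{t\uparrow1}y(t)$. Then \eqref{eq:voc} extends to $t=1$ by dominated convergence, because $\|F\|\le\kappa_T$ and $M_0<\infty$ makes $G$ almost surely integrable.

\subsection{Proof of Proposition~\ref{prop:identity}}

\begin{proof}
For $k<n$, multiplying step $k$ of \eqref{eq:update} by $F(u,t_{k+1})$ gives
\[
F(u,t_{k+1})\hy_{k+1}-F(u,t_k)\hy_k=\int_{t_k}^{t_{k+1}}F(u,s)\hP(s)\,ds.
\]
Sum over $k<n$, use $\hy_0=y(0)$, and subtract the result from \eqref{eq:voc} at $t=u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Part (i).}
For $s\le t_k$, the matrix $F(u_k,s)=F(u_k,t_k)F(t_k,s)$ has norm at most $\kappa_T$ and at most $\kappa_\rho\kappa_T$, hence at most $\gamma$. Since $D_k\le D_n$ for $k\le n$, identity \eqref{eq:identity} gives
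\begin{equation}
\nrm{y(u_k)-\ty_k}\le\gamma D_n+\rho h\,\kappa_TM_0\qquad(k\le n).
\label{eq:stagebound}
\end{equation}
On $[t_n,t_{n+1})$ we have
\begin{equation}
G-\hP=(G-P_n^\star)+\sum_{k\in J_n}L_{n,k}\bigl[R_\theta(u_k,y(u_k))-R_\theta(u_k,\ty_k)\bigr].
\label{eq:split}
\end{equation}
Take norms and integrate over the step. The Lipschitz bound, \eqref{eq:beta} and \eqref{eq:stagebound} yield
\begin{equation}
D_{n+1}\le\bigl(1+\gamma\bb L_Rh\bigr)D_n+a_n+\rho h^2\kappa_T\bb L_RM_0.
\label{eq:recursion}
\end{equation}
Now $D_0=0$ and $Nh=T$, and each added term is amplified by at most $(1+\gamma\bb L_Rh)^N\le e^{\gamma\bb L_RT}$. Therefore
\[
D_N\le e^{\gamma\bb L_RT}\Bigl[\cA_\rho+\rho h\,\kappa_T\bb L_RTM_0\Bigr].
\]
The two outputs are coupled through $y(0)$, so \eqref{eq:identity} at $n=N$, $u=T$ gives
\[
W_2\bigl(\widehat q_T^{\,p,\rho},q_T^\theta\bigr)\le\nrm{y(T)-\hy_N}\le\kappa_TD_N.
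\]
This proves \eqref{eq:main}.

\medskip\noindent\textbf{Part (ii).}
We use the classical remainder formula \citep[\S3.1]{davis}: if a polynomial $\pi$ of degree less than $p$ agrees with a real $g\in C^p([0,T])$ at $p$ distinct nodes $s_j\in[0,T]$, then $|g(t)-\pi(t)|\le\frac1{p!}\sup|g^{(p)}|\prod_j|t-s_j|$ on $[0,T]$.

On a full step, fix $t=t_n+\xi h$ and let $v:=G(t)-P_n^\star(t)\in L^2$. Apply the formula to $g=\langle G(\cdot),v\rangle_{L^2}$ and $\pi=\langle P_n^\star(\cdot),v\rangle_{L^2}$ at the nodes $u_{n-j}$, $0\le j<p$. Since $t-u_{n-j}=(\xi-\rho+j)h$,
\[
\nrm{v}^2=g(t)-\pi(t)\le\frac{M_p\nrm{v}}{p!}\,h^p\prod_{j=0}^{p-1}|\xi-\rho+j|,
\]
which gives \eqref{eq:interp}. Integrating, $a_n\le c_{p,\rho}M_ph^{p+1}$ on each of the at most $T/h$ full steps. This is the stated bound on $\cA_\rho$, and \eqref{eq:main} then gives \eqref{eq:smooth}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:weighted}}

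\begin{proof}
\textbf{The weight.}
We first show that $w$ is nondecreasing and that
\begin{equation}
1\le w\le\kappa_T\ \text{ on }[0,T],\qquad \|F(t,s)\|\le\frac{w(t)}{w(s)}\quad(s\le t).
\label{eq:w}
\end{equation}
For $s<t$, the symmetric matrix $F(t,s)$ has eigenvalues
\[
\left(\frac{(1-t)^2+t^2\lambda_j}{(1-s)^2+s^2\lambda_j}\right)^{1/2},
\]
where the $\lambda_j$ are the eigenvalues of $S$. This expression increases with $\lambda_j$, because $t(1-s)\ge s(1-t)$. Hence $\|F(t,s)\|=\sigma(t)/\sigma(s)$. If $\lambda=0$, this is at most $1$ and the claims follow.

If $\lambda>0$, then $\sigma$ decreases on $[0,t_*]$ and increases on $[t_*,1]$. So $w$ is nondecreasing, and $\sigma(t)/w(t)=\sigma(\min\{t,t_*\})$ is nonincreasing. The latter gives the bound on $\|F(t,s)\|$. Also $w(t)=1$ for $t\le t_*$, and $w(t)=\|F(t,t_*)\|\le\kappa_T$ for $t_*<t\le T$. This proves \eqref{eq:w}, and with it $1\le\mu\le\kappa_T<\infty$.

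\medskip\noindent\textbf{The recursion.}
Neither \eqref{eq:identity} nor \eqref{eq:split} requires a uniform grid or scalar weights. Define
\[
D_n^w:=\int_0^{t_n}\frac{\nrm{G(s)-\hP(s)}}{w(s)}\,ds,\qquad
b_n:=\int_{t_n}^{t_{n+1}}\sum_{k\in J_n}\|L_{n,k}(t)\|\,dt.
\]
For $k\le n$, \eqref{eq:identity} and \eqref{eq:w} give
\[
\nrm{y(u_k)-\ty_k}\le w(u_k)(D_k^w+\eta)\le\mu\,w(t_n)(D_n^w+\eta).
\]
Take norms in \eqref{eq:split}, divide by $w(t)\ge w(t_n)\ge1$, and integrate over the step:
\[
D_{n+1}^w+\eta\le(1+\mu L_Rb_n)(D_n^w+\eta)+a_n.
\]
Thus $D_N^w+\eta\le e^{\mu L_RB}(\eta+\cA)$. Finally, \eqref{eq:identity} and \eqref{eq:w} give $W_2(\widehat q_T,q_T^\theta)\le\nrm{y(T)-\hy_N}\le\kappa_TD_N^w$.
\end{proof}

\section{Additional Discussions}

\subsection{Why Is the Proof Shorter?}

The proof in \citep{arex} bounds the state error $e_i$ by a sum over earlier steps. That sum contains earlier state errors, so the inequality involves the whole history. It is solved by introducing $E_n=\max_{k\le n}\nrm{e_k}$, transferring the bound from $e_i$ to $E_i$, and invoking the summation form of Gronwall's lemma.

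The integral $D_n$ makes these steps unnecessary. It is monotone, so no maximum is needed. It is additive over steps, so \eqref{eq:recursion} refers only to the preceding value. The stage and terminal estimates are two instances of \eqref{eq:identity}, so the grid errors $e_1,\dots,e_{N-1}$ are never estimated. Skipping them is also what allows $\gamma$ to replace $\kappa_T\kappa_\rho$.

\subsection{The Profiled Sampler}

The main experiments of \citep{arex} modulate the quadrature kernel by a residual profile, which their theorem excludes. Let $Q$ be the orthogonal matrix of eigenvectors of $S$, and suppose the profiles $\phi_j$ are positive and bounded. The profiled sampler is \eqref{eq:stage}--\eqref{eq:update} with the matrix weights
\[
L_{n,k}(t)\;Q\operatorname{diag}\!\left(\frac{\phi_j(t)}{\phi_j(u_n)}\right)Q^\top .
\]
Proposition~\ref{prop:weighted} therefore applies to it, with $\cA$ and $B$ computed from these weights. They need not reproduce polynomials, so we do not claim the rate of Theorem~\ref{thm:main}(ii) for the profiled sampler.

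\end{document}
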